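# Gaussian Kernel Equilibrium Models Generically Reveal Their Hidden Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization-induced equilibrium models are called interpretable because their state solves a hidden optimization problem. Training, however, only constrains the output, and models with the same output could solve unrelated problems. We show that this happens for an open set of ReLU models with the linear kernel on any bounded domain. For Gaussian kernel equilibrium models (GEQ) we prove the opposite, for almost all weights. Suppose a second GEQ reproduces one scalar output on a set of inputs of positive measure where the state is nonzero. If it has no more patches, it contains a rescaled isometric copy of the hidden objective on the active state space. If the original model has between 2 and $d+1$ patches, where $d$ is the input dimension, then a second GEQ of any size reproduces the attention weights up to scaling and splitting, and its state projects onto a copy of the original state. Neither statement needs convexity or a unique equilibrium. For contractive models with at least two patches of size at most $d$, whose neurons all switch on a connected domain, finitely many samples determine all weights within the architecture, up to permutations and patch rotations. The main tool is Ax's functional Schanuel theorem. It also identifies reduced tanh networks with arbitrary feedback, with no genericity assumption.

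## 1 Introduction

An equilibrium model defines its features by a fixed-point equation [4]. Optimization-induced models (OptEqs) [2, 3] choose this equation to be the optimality condition of a hidden problem,

$$\min_{z\ge0}\ \tfrac12 z^\top Hz-\langle Ux+b,z\rangle,\qquad H=I-W^\top W. \tag{1}$$

GEQ [1] replaces the linear kernel between the input and the state by Gaussian kernels on $N$ patches:

$$\min_{z\ge0}\ G(z;x)=\tfrac12\|z\|^2-\frac1{2\gamma}\sum_{i=1}^N e^{-\gamma q_i(x,z)},\qquad q_i(x,z)=\|U_ix+b_i-W_iz\|^2. \tag{2}$$

In this line of work the hidden problem serves as the explanation of the model, and the numbers $e^{-\gamma q_i}$ are read as attention weights.

This raises a basic question. *Is the hidden problem a property of the learned function, or only of one parameterization of it?* The data see neither the state nor the objective. They see a readout $c^\top z+c_0$, and only after the feedback has settled. If the same readout can come from unrelated problems, the explanation is arbitrary.

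We find that the answer depends on the kernel. A GEQ's attention weights are functions of its input. Nevertheless, any algebraic identity between the two stays true when they are varied independently, subject only to monomial relations among the weights. Equality of two outputs thus becomes an identity of rational functions, from which we recover the problem. Our contributions are as follows.

- For almost every GEQ, one scalar output on a set of positive measure determines the hidden objective on the active state space, up to scale and isometry, among GEQs with no more patches. This holds in all dimensions and on every nonzero equilibrium branch.
- When $2\le N\le d+1$, the attention weights and the state are also present in every larger GEQ with that output.
- Under conditions on patch size and neuron activity, all weights are determined up to the obvious symmetries. For contractive models, finitely many samples suffice and the recovery is Hölder stable.
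- For the linear kernel with ReLU, even the signs of the interactions can be undetermined. For reduced tanh equilibrium networks, the weights are always determined up to signed permutations.

## 2 Related Works

### 2.1 Implicit Models

Deep equilibrium models were introduced in [4], and monotone models [5] guarantee a unique equilibrium. The works [1, 2, 3] derive architectures from hidden problems. They go from the problem to the function, and we study the reverse direction. Inverse optimization also recovers objectives, but from observed minimizers [12], and Washburn and Simons [13] reconstruct a constitutive law from observed equilibrium locations. In our setting the minimizer and its dimension are unobserved. For transformers, Brunner et al. [14] show that a head's output need not determine its attention weights.

### 2.2 Identifiability of Neural Networks

Sussmann [6] identified minimal tanh networks with one hidden layer. Fefferman [7] treated deep tanh networks under genericity conditions, and Vlačić and Bölcskei [8] removed those conditions for acyclic networks. Their proofs follow complex singularities from layer to layer, which uses the absence of cycles. Feedforward ReLU networks are treated in [10, 11]. Albertini and Sontag [9] identify recurrent networks from their transient responses to time-varying inputs. We know of no earlier theorem of this kind for hidden feedback observed only at equilibrium.

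Our Lemma 1 is a consequence of Ax's theorem [15], of a type familiar in exponential algebra [16]. Freezing the attention weights is the half-quadratic device of [17]. We also use Kalman's uniqueness argument for minimal realizations [18], the Hautus eigenvector test [19], mixed coordinates from information geometry [20], and Sontag's dimension count for experiments [21].

## 3 Recovering the Hidden Optimization Problem

### 3.1 Formulation and Regularity Conditions

Fix $\gamma>0$ and the input dimension $d\ge1$. A GEQ $\theta$ consists of $U_i\in\mathbb R^{p\times d}$, $b_i\in\mathbb R^p$ and $W_i\in\mathbb R^{p\times n}$ for $i\le N$, and a readout $c^\top z+c_0$. The patch projection of [1] is absorbed into these matrices. Put $\bar x=(x,1)$ and $\bar U_i=[U_i\ b_i]$, and let $U,b,\bar U,W$ be the stacked arrays. An *equilibrium* is a stationary point of (2), that is, a solution of

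$$z=\sigma\Big(\sum_i\beta_iW_i^\top(\bar U_i\bar x-W_iz)\Big),\qquad \beta_i=e^{-\gamma q_i(x,z)}, \tag{3}$$

where $\sigma$ is the ReLU. The argument of $\sigma$ is the *preactivation*. There may be many equilibria.

For a nonempty set $A$ of neurons, a subscript $A$ selects those columns or entries. The *active state space* $E_A\subseteq\mathbb R^A$ is the row space of $W_A$. It contains every equilibrium with support $A$, and for almost all weights it is $\mathbb R^A$ when $|A|\le Np$. Define

$$S_i=W_{i,A}^\top W_{i,A},\qquad B_i=W_{i,A}^\top\bar U_i,\qquad \Gamma_{ij}(x)=\langle B_i\bar x,B_j\bar x\rangle,$$

and write $S(s)=\sum s_iS_i$ and $B(s)=\sum s_iB_i$. We use four conditions on $(\theta,A)$.

- **(C1)** The matrices $U_i^\top U_i$ are linearly independent over $\mathbb Q$.
- **(C2)** Each $B_i^\top c_A$ is nonzero, and the graph joining $i$ and $j$ when $\Gamma_{ij}\not\equiv0$ is connected.
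- **(C3)** The columns of $S(s)^mB(s)$, $m\ge0$, span $E_A\otimes\mathbb C$ for all $s\in(\mathbb C^*)^N$ outside an algebraic set of codimension at least two.
- **(C4)** $N\ge2$, and only scalar matrices commute with every $\Gamma(x)$.

**Proposition 1.** *For Lebesgue-almost every $\theta$, conditions (C1)–(C3) hold for every nonempty $A$. If $2\le N\le d+1$, so does (C4).*

### 3.2 GEQ's output determines its hidden problem

Let $\theta'$ be any GEQ with the same $d$ and $\gamma$, and mark its data with primes. Its weights, width and patch size are arbitrary.

We say that $\theta'$ *matches $\theta$ on $A$* if, on a set of inputs of positive measure, $\theta$ has an equilibrium with support $A$ and $\theta'$ has an equilibrium with the same output. In that case there is a ball $X$ carrying analytic equilibria $z(x)$ and $z'(x)$, with constant supports $A$ and $A'$ and equal outputs (Appendix A.1). We call these *matched branches*.

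**Proposition 2.** *Let $(\theta,A)$ satisfy (C1)–(C3), and let $z,z'$ be matched branches on $X$. Then $N'\ge N$.*

*Suppose further that $N'=N$ or that (C4) holds. Then there are disjoint nonempty groups $C_1,\dots,C_N$ of patches of $\theta'$, positive constants $k$ and $k_j$, and a linear map $T:E_A\to\mathbb R^{A'}$ such that:*

1. *$\beta'_j(x)=k_j\beta_i(x)$ on $X$ for $j\in C_i$, and $\sum_{j\in C_i}k_j=k$ for every $i$.*
2. *$\|Tv\|^2=k\|v\|^2$ and $c'^\top Tv=c^\top v$ for $v\in E_A$. On $X$, the orthogonal projection of $z'(x)$ onto the range of $T$ is $Tz(x)$.*
3. *$W'_jT=0$ for every patch $j$ outside the groups.*

*If $N'=N$, number the patches so that $C_i=\{i\}$. Then $z'=Tz$ on $X$, $c_0'=c_0$, and $kB'_i=TB_i$. Moreover, for all $x\in\mathbb R^d$ and $v\in E_A$,*

$$e^{-\gamma q'_i(x,Tv)}=k\,e^{-\gamma q_i(x,v)},\qquad G'(Tv;x)=k\,G(v;x). \tag{4}$$

**Remark 1.** Equation (4) covers inputs that were never observed and states that are not equilibria. For larger models, the groups and the leftover patches cannot be avoided. One can average two copies of $\theta$, or add a subsystem that is disconnected from the readout.

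### 3.3 GEQ's output determines its weights

Call two GEQs *equivalent* if they differ by a permutation of neurons, a permutation of patches, and substitutions $(\bar U_i,W_i)\mapsto(O_i\bar U_i,O_iW_i)$ with $O_i$ orthogonal. These changes preserve the outputs. A neuron *switches* on a set of inputs if its preactivation takes both signs there.

**Proposition 3.** *Let $p\le d$ and $Np\ge2$. For almost every $\theta$, the following holds for every $\theta'$ with patch size $p$, $N'\le N$ and $n'\le n$.*

*(a) If $\theta'$ matches $\theta$ on sets $A_1,\dots,A_n$ with linearly independent indicator vectors, then $\theta'$ is equivalent to $\theta$.*

*(b) Suppose $\|W\|_2<1$ and every neuron switches on a connected open set $\Omega$. Then there are such sets $A_m$, each being the support of the unique equilibrium on a nonempty open set $\Omega_m\subseteq\Omega$. Hence $\theta'$ is equivalent to $\theta$ if it has an equilibrium with the same output at every point of $\Omega$.*

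**Remark 2.** Some activity condition is necessary, since the readout weight of a neuron that never fires is invisible.

**Proposition 4.** *In the setting of Proposition 3(b), let $D$ be the number of parameters. Draw $D+1$ independent points from a density on each $\Omega_m$. Almost surely, every GEQ of the same architecture that has equilibria with the correct outputs at these $n(D+1)$ points is equivalent to $\theta$.*

*For such a sample and any $\rho>0$ and $\mu<1$, there are $C,\alpha>0$ with the following property. If $\|\theta'\|\le\rho$, $\|W'\|_2\le\mu$, and all output errors on the sample are at most $\varepsilon$, then $\theta'$ is within $C\varepsilon^\alpha$ of a model equivalent to $\theta$.*

### 3.4 The linear kernel can hide its problem

**Proposition 5.** *Let $\Omega$ be nonempty, bounded and open, and let $n\ge2$. There are a neighborhood $\mathcal H$ of $I/2$ in the symmetric matrices and a nonempty open set of models (1), with all neurons switching on $\Omega$, that have the following property. For each of these models and every $H'\in\mathcal H$, some model with Hessian $H'$ has the same output on $\Omega$.*

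**Remark 3.** The set $\mathcal H$ contains every symmetric pattern of off-diagonal signs. Any two neurons can therefore be explained as cooperating, competing or independent, with no change in the function.

### 3.5 Tanh equilibrium models are identifiable

The method also applies when the exponential is in the activation. Consider

$$z=\tanh(Wz+Ux+b),\qquad\text{with output } Cz+c_0, \tag{5}$$

where $W$ is any square matrix. An analytic branch $z(x)$ is *reduced* if no coordinate is constant, no two coordinates agree up to sign, and every neuron has a directed path of nonzero weights to the output.

**Proposition 6.** *If two reduced branches of models (5) have the same output on a ball, then there is a signed permutation matrix $\Pi$ with*

$$W'=\Pi W\Pi^\top,\quad U'=\Pi U,\quad b'=\Pi b,\quad C'=C\Pi^\top,\quad c_0'=c_0.$$

*The first two conditions of reducedness are automatic if the rows of $U$ are nonzero and distinct up to sign.*

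**Remark 4.** The acyclic case is the tanh theorem of [8]. Proposition 6 allows arbitrary cycles and multiple equilibria. For symmetric $W$, it covers the linear kernel with an entropy regularizer, so the failure in Proposition 5 depends on the ReLU as well as on the kernel.

## 4 Conclusions

For almost every GEQ, the hidden objective on an active state space is determined by the function, up to scale and isometry, among models with the fewest patches. When $2\le N\le d+1$, overparameterization cannot remove the attention weights or the state. This supports reading them as properties of the predictor, which can fail for ReLU OptEqs.

The results concern one equilibrium layer with an affine readout. "Almost every" refers to unstructured weights, so for convolutional weights the conditions of Proposition 2 must be checked separately. We prove uniqueness and stability, but give no efficient recovery algorithm.

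## References

[1] GEQ: Gaussian kernel inspired equilibrium models. Submission to NeurIPS, 2023.

[2] X. Xie et al. Optimization induced equilibrium networks. arXiv:2105.13228, 2021.

[3] M. Li, Y. Wang, X. Xie, Z. Lin. Optimization inspired multi-branch equilibrium models. ICLR, 2022.

[4] S. Bai, J. Z. Kolter, V. Koltun. Deep equilibrium models. NeurIPS, 2019.

[5] E. Winston, J. Z. Kolter. Monotone operator equilibrium networks. NeurIPS, 2020.

[6] H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. Neural Networks 5, 1992.

[7] C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana 10, 1994.

[8] V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. Adv. Math. 376, 2021.

[9] F. Albertini, E. Sontag. For neural networks, function determines form. Neural Networks 6, 1993.

[10] M. Phuong, C. Lampert. Functional vs. parametric equivalence of ReLU networks. ICLR, 2020.

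[11] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.

[12] A. Keshavarz, Y. Wang, S. Boyd. Imputing a convex objective function. IEEE ISIC, 2011.

[13] J. Washburn, M. Simons. Uniqueness and reconstruction of reciprocal constitutive generators from equilibrium response maps. arXiv:2610.30146, 2026.

[14] G. Brunner et al. On identifiability in transformers. ICLR, 2020.

[15] J. Ax. On Schanuel's conjectures. Ann. of Math. 93, 1971.

[16] J. Kirby. Exponential algebraicity in exponential fields. Bull. London Math. Soc. 42, 2010.

[17] D. Geman, G. Reynolds. Constrained restoration and the recovery of discontinuities. IEEE TPAMI 14, 1992.

[18] R. Kalman. Mathematical description of linear dynamical systems. J. SIAM Control 1, 1963.

[19] M. Hautus. Controllability and observability conditions of linear autonomous systems. Indag. Math. 31, 1969.

[20] S. Amari. Information geometry on hierarchy of probability distributions. IEEE Trans. Inform. Theory 47, 2001.

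[21] E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. J. Nonlinear Sci. 12, 2002.

[22] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc. 9, 1996.

[23] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. Israel J. Math. 85, 1994.

[24] L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.

[25] E. Bierstone, P. Milman. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 1988.

## A Appendix

### A.1 Preliminaries

"Definable" refers to the real exponential field, which is o-minimal [22]. We use these standard facts [23, 24].

- A definable subset of $\mathbb R^d$ has positive measure exactly when it has dimension $d$, or equivalently nonempty interior.
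- Definable maps do not increase dimension. The locus of fibers of a given dimension is definable, and dimension is additive over such a locus.
- Definable families of nonempty sets have definable selections. A definable function on a nonempty open set is analytic on some ball.

Equation (3) is definable and there are finitely many supports. These facts therefore give the matched branches of Section 3.2.

**Ax's theorem** [15, Theorem 3]. *Let $t_1,\dots,t_r$ be real-analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(t_1,\dots,t_r,e^{t_1},\dots,e^{t_r})$ has transcendence degree over $\mathbb R$ at least $r$ plus the generic rank of the Jacobian of $t$.*

Exponentials of vectors are taken coordinatewise.

**Lemma 1.** *Let $y:X\to\mathbb R^M$ be analytic on a ball $X\subset\mathbb R^d$, with every $y_j$ in the field $\mathbb R(x,e^y)$. Let $L$ be the smallest affine subspace that contains $y(X)$ and whose direction is defined over $\mathbb Q$. If a real polynomial $f$ satisfies $f(x,e^{y(x)})=0$ on $X$, then $f(\xi,e^\eta)=0$ for all $\xi\in\mathbb R^d$ and $\eta\in L$.*

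*Proof.* Write $L=\kappa+P\mathbb R^r$ with $P$ an integer matrix of full column rank, and write $y=\kappa+Pt(x)$. By minimality of $L$, the $t_l$ are independent over $\mathbb Q$ modulo constants.

Avoiding countably many values at each step, choose nonzero reals $\lambda_1,\dots,\lambda_d$ so that the functions $t_l$ and $\lambda_mx_m$ together are still independent. Their Jacobian has rank $d$, so Ax's theorem gives transcendence degree at least $r+2d$. Removing the $d$ functions $e^{\lambda_mx_m}$ shows that $\mathbb R(x,t,e^t)$ has transcendence degree at least $r+d$.

By hypothesis this field is $\mathbb R(x,e^t)$. Its $r+d$ generators are therefore algebraically independent. The expression $f(x,e^{\kappa+Pt})$ is a Laurent polynomial in them that vanishes, so it is the zero polynomial. ∎

### A.2 Proofs for Proposition 1

For each nonzero rational vector $m$, the equation $\sum m_iU_i^\top U_i=0$ defines a proper algebraic set. This gives (C1). Condition (C2) follows from the nonvanishing of finitely many polynomials, which are nonzero when all weights equal one.

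Condition (C4) says that the linear equations for commuting with the coefficients of $\Gamma(x)$ have the maximal rank $N^2-1$, so one example suffices. If $N\le d+1$, we can arrange $B_i\bar x=\bar x_ie_l$ for one $l\in A$. The matrices $\Gamma(x)=(\bar x_i\bar x_j)$ then span all symmetric matrices, whose commutant is scalar.

For (C3), first let $a=|A|\le Np$. Consider complex pairs $(W_A,\bar U)$ with $\operatorname{rank}W_A=a$. Call a pair *bad* if the columns of $(W_A^\top W_A)^mW_A^\top\bar U$, $m\ge0$, do not span $\mathbb C^a$. The annihilator of their span then contains an eigenvector $v$ of $W_A^\top W_A$, and $(W_Av)^\top\bar U=0$.

Symmetric matrices of corank at least two have codimension three. So those with an eigenspace of dimension at least two have codimension at least two. The same holds for their preimages under the submersion $W_A\mapsto W_A^\top W_A$. Any other $W_A$ gives finitely many eigenlines, each imposing $d+1\ge2$ independent conditions on $\bar U$. Hence the bad pairs have codimension at least two.

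Let $\tau\in(\mathbb C^*)^N$ act by multiplying patch $i$ by $\tau_i$. Spanning fails at $s=(\tau_i^2)$ exactly when $\tau\cdot(W_A,\bar U)$ is bad. These triples $(\tau,W_A,\bar U)$ have codimension at least two. By the fiber dimension theorem, (C3) holds outside a proper algebraic set of pairs, and the real points of that set are null.

If $a>Np$, note that (C3) depends only on $W_AW_A^\top$ and $\bar U$. The map $W_A\mapsto W_AW_A^\top$ is a surjective submersion from matrices of full row rank onto the positive definite cone. A Borel set is null exactly when its preimage under such a map is null. The claim therefore follows from the case $a=Np$. ∎

### A.3 Proofs for Proposition 2

Delete the inactive columns of both models, and regard $S_i$ as an operator on $E_A$. Replace the attention weights by free variables $s$ and define

$$Z(x,s)=(I+S(s))^{-1}B(s)\bar x,\qquad Q_i(x,s)=q_i(x,Z),\qquad R(x,s)=c^\top Z+c_0.$$

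These functions are polynomial in $x$, rational in $s$, and regular for $s\ge0$. The vector $Z$ minimizes $\|z\|^2+\sum s_iq_i(x,z)$, with value

$$V(x,s)=\sum_is_i\|\bar U_i\bar x\|^2-\bar x^\top B(s)^\top(I+S(s))^{-1}B(s)\bar x. \tag{6}$$

Thus $Q_i=\partial V/\partial s_i$. At $s=0$,

$$Q_i=\|\bar U_i\bar x\|^2,\qquad \partial_{s_j}Q_i=-2\Gamma_{ij}(x),\qquad \partial_{s_i}R=c^\top B_i\bar x. \tag{7}$$

By (3), $z(x)=Z(x,\beta(x))$, and likewise for $\theta'$. So Lemma 1 applies to $y=(\log\beta,\log\beta')$. Let $L\subseteq\mathbb R^N\times\mathbb R^{N'}$ be the resulting affine space, with direction $L_0$. For **every** $x\in\mathbb R^d$ and $(\eta,\eta')\in L$, with $s=e^\eta$ and $s'=e^{\eta'}$,

$$R(x,s)=R'(x,s'),\qquad \Phi_x(\eta,\eta'):=-\gamma\big(Q(x,s),Q'(x,s')\big)\in L. \tag{8}$$

Indeed, both statements are systems of rational equations that hold along the branches.

Let $Q^{(2)}$ be the part of $Q$ of degree two in $x$. By (8), $(Q^{(2)},Q'^{(2)})$ is a nonnegative vector in $L_0$.

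**Step 1: $L_0$ projects onto $\mathbb R^N$.** Choose a nonnegative $(v,v')\in L_0$ of maximal support, and let $I_0=\{i:v_i=0\}$. By maximality, $Q_i^{(2)}$ vanishes on $L$ for $i\in I_0$.

Move a point of $L$ to infinity in the direction $-(v,v')$. Then $s$ tends to a vector $s^*$ supported on $I_0$. Let $u$ be the part of $Z(x,s^*)$ that is linear in $x$. By continuity, $U_ix-W_iu=0$ for $i\in I_0$. The equation for $Z$ gives

$$u=\sum_{i\in I_0}s_i^*W_i^\top(U_ix-W_iu)=0.$$

So $U_i=0$ for $i\in I_0$, and (C1) forces $I_0=\emptyset$ and $s^*=0$.

The projection of $L_0$ is closed, so it contains $Q^{(2)}(x,0)=(\|U_ix\|^2)_i$ for every $x$. It is also defined over $\mathbb Q$. By (C1), it is $\mathbb R^N$.

**Step 2: $L_0$ projects injectively into $\mathbb R^{N'}$.** Let $(v,0)\in L_0$. By (8) and Step 1, $R(x,e^vs)=R(x,s)$ for all $s>0$. Comparing linear terms at $s=0$ and using (C2) gives $v=0$. Therefore $N\le\dim L\le N'$.

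Steps 3 and 4 establish the following normal form, one under each hypothesis.

> **(NF)** The space $L$ has affine coordinates $(\eta,\zeta)$, and the patches of $\theta'$ split into $C_0,C_1,\dots,C_N$. For $i\ge1$ and $j\in C_i$, we have $\eta'_j=\eta_i+\log k_j$, with $\sum_{j\in C_i}k_j=k>0$. For $j\in C_0$, neither $\eta'_j$ nor $Q'_j(x,s')$ depends on $\eta$.

**Step 3: (NF) holds if $N'=N$.** Here $L$ is a graph $\eta=P\eta'+\kappa$ with $P\in GL_N(\mathbb Q)$, and $Q'^{(2)}=P^{-1}Q^{(2)}$. Letting $s\to0$ shows that each coordinate of $P^{-1}(\|U_ix\|^2)_i$ is a nonnegative quadratic form. It is nonzero by (C1). Hence there is $v'>0$ with $Pv'>0$.

On a ball of vectors $\eta'$ far in the direction $-v'$, both $s$ and $s'$ are small. For fixed $x$, expanding (8) there gives

$$\sum_{m\in\mathbb Z_{\ge0}^N}R_m(x)e^{\langle m,\kappa\rangle}e^{\langle P^\top m,\eta'\rangle}=\sum_{m\in\mathbb Z_{\ge0}^N}R'_m(x)e^{\langle m,\eta'\rangle}.$$

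The series converge absolutely, so the identity extends to the complex tube over this ball. They have a common period lattice in $\operatorname{Im}\eta'$, because $P$ is rational. Compare Fourier coefficients. Since $P^\top$ is injective and $R_{e_i}\not\equiv0$, row $i$ of $P$ consists of nonnegative integers. Let $h_i\ge1$ be its sum.

Put $s'=\tau u$ with $u>0$. Then $s_l=\lambda_l\tau^{h_l}$, and every $\lambda>0$ arises from some $u$. The rational function

$$\tau\mapsto R\big(x,(\lambda_l\tau^{h_l})_l\big)=R'(x,\tau u)$$

has only real poles, because $S'(u)$ is real symmetric. Let $\lambda\to e_i$ and write $\varphi(\tau)=R(x,\tau e_i)$. The functions converge to $\varphi(\tau^{h_i})$ uniformly on circles avoiding a finite set. By the maximum principle, this limit has no nonreal pole.

Choose $x$ with $c^\top B_i\bar x\ne0$. Then $\varphi$ is nonconstant. It is bounded at infinity, since $\operatorname{range}B_i\subseteq\operatorname{range}S_i$. So it has a pole, which is negative. A negative number has a nonreal $h_i$-th root if $h_i\ge2$. Hence every $h_i$ is 1, and $P$ is a permutation matrix.

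After renumbering, $s_i'=k_is_i$ and $Q_i'(x,s')=Q_i(x,s)-\gamma^{-1}\log k_i$. Differentiating at zero gives $k_j\Gamma'_{ij}=\Gamma_{ij}$. Both matrices are symmetric, so $k_i=k_j$ whenever $\Gamma_{ij}\not\equiv0$. By (C2), all $k_i$ are equal. This is (NF), with no $\zeta$ and with $C_0=\emptyset$.

**Step 4: (NF) holds under (C4).** Choose coordinates $(\eta,\zeta)$ on $L$ such that $\eta_j'=\chi_j(\eta,\zeta)+\log k_j$, where the $\chi_j$ are rational linear forms. Let

$$\psi(\eta,\zeta)=\sum_je^{\eta_j'}.$$

Its Hessian $\sum s_j'\,\chi_j\otimes\chi_j$ is positive definite by Step 2.

On the second factor, $D\Phi_x$ acts as $-\gamma\nabla^2_{s'}V'\operatorname{diag}(s')$. So $D\Phi_x$ is self-adjoint on $L_0$ for the inner product $\nabla^2\psi$. On the first factor it acts as

$$J(x,s)=-\gamma\nabla_s^2V\operatorname{diag}(s).$$

It therefore preserves the $\zeta$-directions and their orthogonal complement. Identifying this complement with $\mathbb R^N$, we find that $J$ is self-adjoint for the Schur complement

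$$\Lambda=\psi_{\eta\eta}-\psi_{\eta\zeta}\psi_{\zeta\zeta}^{-1}\psi_{\zeta\eta}.$$

It is also self-adjoint for $\operatorname{diag}(s)$. Since $\Lambda$ does not depend on $x$, the matrix $\operatorname{diag}(s)^{-1}\Lambda$ commutes with every $J(x,s)$.

By (7), $J(x,t\mathbf1)/t\to2\gamma\Gamma(x)$ as $t\to0$. Having a scalar commutant is a maximal-rank condition, rational in $s$. By (C4) it holds for some positive $s$, hence for a dense set. By continuity,

$$\Lambda=\lambda\operatorname{diag}(e^\eta)$$

everywhere, for a smooth positive function $\lambda$.

Now use the coordinates $(\eta,\omega)$, where $\omega=\psi_\zeta$. For every $\eta$, the range of $\omega$ is the same open convex cone $\{\sum a_j\nabla_\zeta\chi_j:a_j>0\}$. Indeed, $\sum_j(e^{\eta_j'}-a_j\eta_j')$ is strictly convex and coercive in $\zeta$. The smooth function

$$\phi(\eta,\omega)=\min_\zeta\,[\psi(\eta,\zeta)-\langle\omega,\zeta\rangle]$$

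satisfies $\phi_{\eta\eta}=\Lambda$ and $\phi_\omega=-\zeta$. This Hessian is diagonal, so $\partial_{\eta_j}(\lambda e^{\eta_i})=0$ for $j\ne i$ at fixed $\omega$. Since $N\ge2$, $\lambda$ depends only on $\omega$. Integrating,

$$\phi=\lambda(\omega)\sum_ie^{\eta_i}+\langle g(\omega),\eta\rangle+g_0(\omega),\qquad \zeta=-\nabla\lambda\sum_ie^{\eta_i}-(Dg)^\top\eta-\nabla g_0. \tag{9}$$

For fixed $\omega$, the equation $\psi_\zeta=\omega$ makes $e^\zeta$ a semialgebraic function of $s=e^\eta$. A positive semialgebraic function of one variable is asymptotic at infinity to a constant times a rational power. Sending each $s_i$ to infinity in (9) shows that $\nabla\lambda=0$ and that $Dg$ has rational entries. The cone is connected, so $\lambda$ is a constant $k$ and $Dg$ is constant. If there are no $\zeta$-coordinates, $\lambda$ is constant directly.

Replace $\zeta$ by $\zeta+(Dg)^\top\eta$. Then $\omega$ depends only on $\zeta$, so $\psi_{\eta\zeta}=0$ and

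$$\psi_{\eta_i\eta_i}=\sum_jk_j(\partial_{\eta_i}\chi_j)^2e^{\chi_j}=ke^{\eta_i}.$$

Distinct exponentials are linearly independent, and these coefficients are nonnegative. So every $\chi_j$ that involves $\eta_i$ equals $\eta_i$, and the corresponding $k_j$ sum to $k$. These patches form $C_i$, and the remaining patches form $C_0$.

The orthogonal complement above now consists of the $\eta$-directions. Since $D\Phi_x$ preserves it, the $\zeta$-coordinate of $\Phi_x$ does not depend on $\eta$. For $j\in C_0$, $Q_j'$ is a function of that coordinate. This proves (NF).

**Step 5: constructing the isometry.** Fix $\zeta$ and define

$$\hat S_i=\sum_{j\in C_i}k_jS_j',\quad \hat B_i=\sum_{j\in C_i}k_jB_j',\quad H_0=I+\sum_{j\in C_0}s_j'S_j',\quad Y=H_0^{-1}\sum_{j\in C_0}s_j'B_j',$$

$$\tilde S_i=H_0^{-1/2}\hat S_iH_0^{-1/2},\qquad \tilde B_i=k^{-1/2}H_0^{-1/2}(\hat B_i-\hat S_iY).$$

Completing the square gives

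$$Z'=Y\bar x+\sqrt k\,H_0^{-1/2}(I+\tilde S(s))^{-1}\tilde B(s)\bar x. \tag{10}$$

It also shows that $V'$ is an affine function of $s$ minus $k\,\bar x^\top\tilde B(s)^\top(I+\tilde S(s))^{-1}\tilde B(s)\bar x$.

By (8) and (NF), $\partial_{s_i}V'=\sum_{j\in C_i}k_jQ'_j=kQ_i+\text{const}$. So $V'-kV$ is affine in $s$. Comparing terms of degree $m+2$ with (6),

$$\tilde B(s)^\top\tilde S(s)^m\tilde B(s)=B(s)^\top S(s)^mB(s)\qquad(m\ge0).$$

Let $r=\dim E_A$, and write $K(s)=[B,SB,\dots,S^rB](s)$ in an orthonormal basis of $E_A$. Define $\tilde K$ from $\tilde S$ and $\tilde B$ in the same way. Then $K^\top K=\tilde K^\top\tilde K$. For real $s$ with $\operatorname{rank}K(s)=r$, there is thus a unique isometry $O(s):E_A\to\mathbb R^{A'}$ with $OK=\tilde K$.

We claim that $O$ is constant. By Cramer's rule it is rational in $s$, and the reduced denominator of each entry divides every $r\times r$ minor of $K$. By (C3), that denominator is a monomial. The entries are bounded by one on a dense subset of $\mathbb R^N$, so they have no pole along a coordinate hyperplane. They are therefore bounded polynomials, hence constants.

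It follows that $OB_i=\tilde B_i$. The first $r$ blocks of $K$ span $E_A$ for generic $s$, by Cayley–Hamilton, so also $OS_i=\tilde S_iO$. With $T=\sqrt k\,H_0^{-1/2}O$, equation (10) becomes

$$Z'=Y\bar x+TZ(x,s). \tag{11}$$

**Step 6: the leftover patches.** Let $j\in C_0$. By (NF) and (11), the rational function

$$\|\bar U_j'\bar x-W_j'Y\bar x-W_j'TZ(x,s)\|^2$$

is constant in $s$. Choose $s>0$ with $\operatorname{rank}K(s)=r$, and let $\Pi_\nu$ be the spectral projections of $S(s)$ on $E_A$. Its eigenvalues $\nu$ are positive. Then

$$W_j'TZ(x,\tau s)=\sum_\nu\frac{\tau}{1+\tau\nu}\,W_j'T\,\Pi_\nu B(s)\bar x$$

is bounded for real $\tau$, so all its residues vanish. The columns of the matrices $\Pi_\nu B(s)$ span $E_A$, and hence $W_j'T=0$.

Consequently $H_0T=T$ and $T=\sqrt k\,O$. The identities of Step 5 become

$$\hat S_iT=TS_i,\qquad \hat B_i-\hat S_iY=TB_i. \tag{12}$$

The range of $Y$ lies in the span of the rows of the $W_j'$ with $j\in C_0$. So $T^\top Y=0$, even when $T$ and $Y$ come from different values of $\zeta$.

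Take two values of $\zeta$, and let $\Delta$ and $\Delta_Y$ be the differences of their $T$'s and $Y$'s. By (12),

$$\Delta^\top\Delta B_i=-\Delta^\top\hat S_i\Delta_Y=-S_i\Delta^\top\Delta_Y=0.$$

Hence $\Delta B_i=0$, and $\Delta S(s)^mB(s)=\hat S(s)^m\Delta B(s)=0$ for all $m$. So $\Delta=0$, and $T$ does not depend on $\zeta$.

The vectors $Z(x,s)$ span $E_A$ and vanish at $s=0$. So $R=R'$ and (11) give $c'^\top Tv=c^\top v$ on $E_A$. Evaluating (NF) and (11) along the branches completes items 1–3.

If $N'=N$, then $Y=0$. This gives $z'=Tz$ and $c'_0=c_0$, and (12) reads $kS_i'T=TS_i$ and $kB_i'=TB_i$. Letting $s\to0$ in (8) gives

$$\|\bar U_i'\bar x\|^2=\|\bar U_i\bar x\|^2-\gamma^{-1}\log k. \tag{13}$$

Expanding the square now yields $q_i'(x,Tv)=q_i(x,v)-\gamma^{-1}\log k$, which proves (4). ∎

### A.4 Proofs for Proposition 3

Let $w_l\in\mathbb R^{Np}$ be the columns of $W$. For almost every $\theta$, conditions (C1)–(C3) hold, each $U_i$ has rank $p$, each $w_l$ is nonzero, and:

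> $(*)$ Every rational combination of the $w_lw_l^\top$ with at least two nonzero coefficients has rank at least two.

For $(*)$, there are countably many combinations, and each has a $2\times2$ minor that is a nonzero polynomial in $W$.

**(a)** Apply Proposition 2 to each $A_m$, with corresponding support $A_m'$. We get $N'=N$. By (13) and (C1), the numbering of the patches is the same for all $m$.

Equation (13) also shows that $U_i'$ has rank $p$. Both squared norms in it therefore have minimum zero, so $k=1$. After rotating the patches of $\theta'$, we may assume $\bar U'=\bar U$.

We now have $B_i'^\top B_j'=B_i^\top B_j$ and $c'^\top B_i'=c^\top B_i$ for each $m$. Since each $\bar U_i$ has full row rank,

$$\sum_{l\in A_m'}w_l'w_l'^\top=\sum_{l\in A_m}w_lw_l^\top,\qquad \sum_{l\in A_m'}c_l'w_l'=\sum_{l\in A_m}c_lw_l. \tag{14}$$

The indicators of the $A_m$ form a basis of $\mathbb Q^n$, so each $w_lw_l^\top$ lies in the rational span of the matrices $w'_jw_j'^\top$. By $(*)$ the former are independent over $\mathbb Q$. Hence $n'=n$ and the two families are bases of the same space.

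By $(*)$ again, after renumbering, $w_l'w_l'^\top=\lambda_lw_lw_l^\top$ with $\lambda_l$ rational and nonzero. Comparing coefficients in (14) gives $A_m'=A_m$ and $\lambda_l=1$. Thus $w_l'=\pm w_l$.

To fix the sign, choose $A=A_m$ containing $l$ and a point on the matched branches. Both models have the same matrix $M=\operatorname{diag}(\beta_iI_p)$ there. By (3) and (14), they also have the same residual

$$r=\bar U\bar x-Wz=(I+W_AW_A^\top M)^{-1}\bar U\bar x.$$

Both $z_l=w_l^\top Mr$ and $z_l'=w_l'^\top Mr$ are positive, so $w_l'=w_l$. The second equation of (14) then gives $c'=c$, and Proposition 2 gives $c_0'=c_0$.

**(b)** The map $g(r)=(e^{-\gamma\|r_i\|^2}r_i)_i$ is finite-to-one. It is 1-Lipschitz, because its symmetric Jacobian has eigenvalues of the form $e^{-t}$ and $(1-2t)e^{-t}$ with $t\ge0$. So (3) is a contraction, and its equilibrium is unique and continuous in $x$. The preactivations are $w_l^\top g(r)$, where the residual $r$ satisfies

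$$Ux+b=\Theta(r):=r+W\sigma(W^\top g(r)).$$

Let $\Sigma$ be the set of $r$ at which two preactivations vanish. The $w_l$ are pairwise independent by $(*)$, so $\Sigma$ and $\Theta(\Sigma)$ have dimension at most $Np-2$. For a line $\ell\subset\mathbb R^d$, the set $\Theta(\Sigma)-U\ell$ is therefore null. Hence, for almost every $b$, no line through two rational points contains an input at which two preactivations vanish.

Fix a neuron $l$. Take a polygonal path in $\Omega$ with rational vertices, from a point where its preactivation is positive to one where it is negative. Let $t_1$ be the infimum of the times when it is negative, and let $t_0$ be the supremum of the earlier times when it is positive.

This preactivation vanishes on $[t_0,t_1]$, so all the others have constant nonzero signs near that interval. Thus two supports differing only in $l$ occur on open subsets of $\Omega$. The indicators of the supports that occur on open subsets therefore span $\mathbb Q^n$. Choose a basis among them and apply (a). ∎

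### A.5 Proofs for Proposition 4

Let $X_m(\theta')$ be the set of inputs where the equilibrium of $\theta$ has support $A_m$ and some equilibrium of $\theta'$ has the same output. This is a definable family.

Consider the tuples $(\theta',x_0,\dots,x_D)$ with $\dim X_m(\theta')<d$ and all $x_j\in X_m(\theta')$. They form a definable set of dimension at most

$$D+(D+1)(d-1)<(D+1)d.$$

Its projection to the sample space is null. Almost surely, then, every $\theta'$ that fits the sample matches $\theta$ on every $A_m$, and Proposition 3(a) applies.

For stability we use the Łojasiewicz inequality [25, Theorem 6.4]. If $f$ and $g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|\le C|f|^\alpha$ for some $C,\alpha>0$.

On $\{\|\theta'\|\le\rho,\ \|W'\|_2\le\mu\}$, the equilibrium at each sample point is continuous in $\theta'$ and has a compact semianalytic graph. Take $f$ to be the largest output error, and $g$ to be the distance to the compact semialgebraic set of models equivalent to $\theta$. ∎

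### A.6 Proofs for Proposition 5

For small $\delta>0$, there are affine functions $\ell_1,\dots,\ell_n$, each taking both signs on $\Omega$, with

$$|\ell_j|<1,\qquad \ell_j-\ell_{j+1}>\delta\qquad\text{on }\overline\Omega.$$

Translates of one function suffice, and these conditions are open.

For $H$ near $I/2$, let $H=LL^\top$ be its Cholesky factorization. Given any $a\in\mathbb R^n$, set $Ux+b=L\ell(x)$ and $c=La$. Put $z=L^{-\top}\sigma(\ell(x))$. The gradient of (1) at $z$ is

$$g=Hz-L\ell=L\sigma(-\ell).$$

Suppose exactly the first $m$ coordinates of $\ell(x)$ are positive. By triangularity, $z$ is supported on $\{1,\dots,m\}$ and $g$ on its complement. Where these indices exist, $z_m=\ell_m/L_{mm}>0$ and $g_{m+1}=-L_{m+1,m+1}\ell_{m+1}\ge0$.

At every other index $|\ell_j|>\delta$. So the corresponding entry of $z$ or $g$ is positive once $H$ lies in a small neighborhood $\mathcal H$ of $I/2$, depending only on $\delta$ and $n$.

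Thus $z$ is the minimizer, and its preactivation $z-g$ has the signs of $\ell$. The output is $a^\top\sigma(\ell(x))+c_0$, which does not depend on $H$. The map $(H,\ell,a)\mapsto(H,U,b,c)$ is a homeomorphism, so these models form an open set. ∎

### A.7 Proofs for Proposition 6

From the two models, take any neurons that are nonconstant and distinct up to sign. We first show that, together with $1,x_1,\dots,x_d$, they are linearly independent.

Let $y$ list twice the preactivations of all neurons of both models. Each neuron equals $(e^{y_j}-1)/(e^{y_j}+1)$, so (5) shows that Lemma 1 applies. A relation $\sum\alpha_jz_j=\ell(x)$ with $\ell$ affine therefore gives

$$\sum_j\alpha_j\tanh(\eta_j/2)=\ell(\xi)\qquad\text{for all }\xi\in\mathbb R^d,\ \eta\in L.$$

The selected coordinates $\eta_j$ are nonconstant and distinct up to sign on $L$, and remain so on a generic line in $L$. Fix $\xi$ and restrict to such a line. After changing signs, $\sum\alpha_j\tanh(\mu_jt+\kappa_j)$ is constant, with $\mu_j>0$ and distinct pairs $(\mu_j,\kappa_j)$.

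If some $\alpha_j$ is nonzero, choose such a term with the largest $\mu_j$. Its pole $t=(-\kappa_j+\mathrm i\pi/2)/\mu_j$ is not a pole of any other nonzero term, a contradiction. So $\alpha=0$ and $\ell=0$.

Now suppose $a^\top z+\ell(x)=a'^\top z'+\ell'(x)$ for two reduced branches. By independence, $\ell=\ell'$, and each neuron with a nonzero coefficient equals, up to sign, a unique neuron of the other model. Their coefficients agree up to the same sign.

Apply this first to the outputs. Paired neurons have the same preactivation up to sign, so we can apply it again to their preactivations. This pairs all neurons feeding them and identifies their incoming weights and biases. Every neuron of either model has a path to the output, so every neuron is paired after finitely many steps. The pairing and its signs give $\Pi$.

For the last statement, apply the independence to a maximal family in one model. If $z_j$ is constant, so is its preactivation, and row $j$ of $U$ must vanish. If $z_j=\pm z_l$, their preactivations agree up to that sign, and so do rows $j$ and $l$ of $U$. ∎
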